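\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\lo}[1]{\underline{\lambda_{#1}}}
\newcommand{\hi}[1]{\overline{\lambda_{#1}}}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}
\DeclareMathOperator{\diag}{diag}

\title{Competitive Gradient Optimization as an Inexact Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Vyas and Azizzadenesheli on competitive gradient optimization (CGO): in continuous time, CGO converges exponentially to a stationary point of a zero-sum game that need not be convex-concave. We observe that the CGO direction solves the Newton equation up to a residual, and that the size of this residual can be read off a block diagonal matrix. This replaces several pages of Lyapunov calculations and gives a rate at least as large. The printed theorem has two errors in its constants, and we show that each one admits a periodic orbit. We prove the theorem with these errors repaired and with no added assumption on the game. The same bound on the residual also gives a discrete-time guarantee.
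\end{abstract}

\section{Introduction}

We consider a game in which two players simultaneously choose $x\in\R^m$ and $y\in\R^n$ and have the opposite goals
\[
\min_{x} f(x,y),\qquad \max_{y} f(x,y).
\]
Write $z=(x,y)$ and $g_0=(\nabla_xf,-\nabla_yf)$. Gradient descent ascent (GDA) moves along $-g_0$, and its flow already circles on $f=xy$. Competitive gradient descent (CGD) \cite{cgd} corrects this direction using the mixed second derivatives. Vyas and Azizzadenesheli \cite{cgo} give the correction its own weight $\alpha$ and call the resulting method competitive gradient optimization (CGO). In continuous time, with speed $\beta>0$, it reads
\begin{equation}\label{eq:flow}
\dot z=-\beta g_\alpha(z),\qquad
g_\alpha:=\begin{bmatrix}I&\alpha\nabla^2_{xy}f\\-\alpha\nabla^2_{yx}f&I\end{bmatrix}^{-1}g_0 .
\end{equation}

Theorem~1 of \cite{cgo}, which its authors call their main theorem, gives an explicit rate $\lambda$ at which $\|g_0\|^2$ decays along Eq.~\eqref{eq:flow}. This rate can be positive when $f$ is neither convex in $x$ nor concave in $y$. Their proof solves for $\dot x$ and $\dot y$ separately and substitutes them repeatedly into the derivative of $\|g_0\|^2$. It then controls the cross terms with Peter--Paul inequalities, an eight-term identity and three matrix lemmas. In our argument these cross terms never arise.

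The contributions of this paper are the following.
\begin{itemize}
\item We prove the theorem from \textbf{one matrix identity and one norm bound}, followed by a scalar comparison of constants. The complete proof is in Section~\ref{sec:cont}.
\item We show that the \textbf{printed constants need two repairs}. A duplicated factor $\beta$ has to be removed. For some strongly convex-concave games, and only for such games, one eigenvalue has to be taken from the other end of the spectrum.
\item From the same bound we obtain a sharp threshold on the interaction needed for convergence, and a linear rate in discrete time.
\end{itemize}
The results of \cite{cgo} on $\alpha$-coherent games are independent of this theorem, and we do not treat them.

\section{Related works}

The relevant literature falls into two groups: analyses of competitive updates, and the numerical methods from which we take our tools.

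\paragraph{Competitive updates}
The calculation in \cite{cgo} follows the one of Sch\"afer and Anandkumar \cite{cgd} for CGD, and we know of no other proof of the theorem. We keep their Lyapunov function $\|g_0\|^2$, which Lu \cite{lu} also uses for other minimax dynamics. Balduzzi et al.\ \cite{balduzzi} study games through the symmetric and antisymmetric parts of the Jacobian. Ma et al.\ \cite{pcgd} use these parts in a spectral analysis of a multi-player version of CGD. Their result is local and concerns Nash equilibria, so it does not cover the global, nonconvex setting considered here. Grimmer et al.\ \cite{grimmer} show that strong interaction gives global linear convergence of the proximal point method. All our references to statements in \cite{cgo} are to the arXiv text of May 2022. We have not compared them with the later proceedings version \cite{cgoicml}.

\paragraph{Splitting and inexact Newton methods}
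The matrix splitting that we use is the second half-step of the Hermitian/skew-Hermitian iteration of Bai, Golub and Ng \cite{hss}. Chen and Wei \cite{chenwei} apply such splittings to the sum of a strongly convex gradient and a constant antisymmetric map. Judging a direction by its relative residual in the Newton equation is the viewpoint of Dembo, Eisenstat and Steihaug \cite{des}. What we add is the application of these ideas to CGO, where the residual can be bounded one player at a time without convexity. No result of these papers is needed in our proofs.

\section{Preliminaries}

Throughout, $f:\R^m\times\R^n\to\R$ is twice differentiable, $\beta>0$, and $\alpha\ge0$, as the proof in \cite{cgo} also requires. We use the Euclidean norm and its operator norm.

\begin{definition}[Stationary point and trajectory]
A point $z^*$ is stationary if $g_0(z^*)=0$. A trajectory is a differentiable curve $z(t)$, $t\ge0$, satisfying Eq.~\eqref{eq:flow}.
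\end{definition}

Table~\ref{tab:eig} recalls the notation of \cite{cgo}. The quantities in it are taken to be finite.

\begin{table}[ht]
\centering
\caption{Extreme eigenvalues over the whole domain}\label{tab:eig}
\begin{tabular}{lcc}
\toprule
Matrix & Infimum of the spectrum & Supremum of the spectrum\\
\midrule
$\nabla^2_{xx}f$ & $\lo{xx}$ & $\hi{xx}$\\[3pt]
$\nabla^2_{yy}f$ & $\lo{yy}$ & $\hi{yy}$\\[3pt]
$\nabla^2_{xy}f\,\nabla^2_{yx}f$ & $\lo{xy}\ge0$ & not used\\[3pt]
$\nabla^2_{yx}f\,\nabla^2_{xy}f$ & $\lo{yx}\ge0$ & not used\\
\bottomrule
\end{tabular}
\end{table}

We also set $\hi1=\max(\hi{xx},-\lo{yy})$, $\hi2=\max(\hi{xx},\hi{yy})$, and
\[
c=\alpha-2\alpha^2\hi1-2\alpha^3\hi2^{\,2},\qquad
\tau_x=\frac{\lo{xy}}{1+\alpha^2\lo{xy}},\qquad
\tau_y=\frac{\lo{yx}}{1+\alpha^2\lo{yx}}.
\]

The Jacobian of $g_0$ is $S+A$, where
\[
S=\begin{bmatrix}\nabla^2_{xx}f&0\\0&-\nabla^2_{yy}f\end{bmatrix}=S^\top,\qquad
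A=\begin{bmatrix}0&\nabla^2_{xy}f\\-\nabla^2_{yx}f&0\end{bmatrix}=-A^\top .
\]
Antisymmetry gives
\begin{equation}\label{eq:gram}
(I+\alpha A)^\top(I+\alpha A)=I+\alpha^2A^\top A
=I+\alpha^2\diag\big(\nabla^2_{xy}f\,\nabla^2_{yx}f,\ \nabla^2_{yx}f\,\nabla^2_{xy}f\big).
\end{equation}
In particular $g_\alpha=(I+\alpha A)^{-1}g_0$ is well defined and $\|g_\alpha\|\le\|g_0\|$.

\section{Motivation}

We first explain the idea of the proof, and then determine which statement can be proved.

\subsection{Inexact Newton method}

The Newton direction $v$ for the equation $g_0=0$ solves $(S+A)v=g_0$, and along $\dot z=-v$ the gradient decays like $e^{-t}$. An exact solution is not needed. If the residual $g_0-(S+A)v$ has norm at most $\rho\|g_0\|$ with $\rho<1$, the gradient still decays like $e^{-(1-\rho)t}$. Now $v=\alpha g_\alpha$ solves $(\alpha^{-1}I+A)v=g_0$, which is the Newton equation with $S$ replaced by $\alpha^{-1}I$. Its residual is $(I-\alpha S)g_\alpha$, and by Eq.~\eqref{eq:gram} strong interaction makes this small.

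\subsection{Two games with periodic orbits}\label{sec:examples}

The rate in question has the form
\begin{equation}\label{eq:rate}
\lambda=\beta\min\Big(2\lo{xx}-2\alpha\hi{xx}^{\,2}+c\,\tau_x,\ \ -2\hi{yy}-2\alpha\ell^2+c\,\tau_y\Big).
\end{equation}
The \emph{printed rate}, in Theorem~1 of \cite{cgo}, has $\beta c$ in place of $c$ and takes $\ell=\hi{yy}$.

The second factor $\beta$ is a misprint. It is absent from the key Lyapunov inequality in the appendix of \cite{cgo}, and a game from Example~4.2 of that paper shows that it cannot be kept.

\begin{example}\label{ex:beta}
For $f=xy-\frac14(x^2-y^2)$, $\alpha=\frac12$ and $\beta=3$, the printed rate is $\frac65$, but every nonconstant trajectory is a circle.
\end{example}
\begin{proof}
Here $A^2=-I$ and $g_0=(A-\frac12I)z=(I+\frac12A)Az$, so $\dot z=-3Az$. We have $c=\frac{11}{16}$ and $\tau_x=\tau_y=\frac45$, so the printed rate is $3(-1-\frac14+\frac{33}{20})=\frac65$.
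\end{proof}

The choice $\ell=\hi{yy}$ comes from a step that bounds $\|\nabla^2_{yy}f\|^2$ by $\hi{yy}^{\,2}$, which overlooks large negative eigenvalues. Symmetry between the players would give $\ell=\lo{yy}$. The next example, proved in Appendix~\ref{app:cycle}, shows that the difference matters.

\begin{example}\label{ex:cycle}
There is a smooth $f:\R^3\times\R^3\to\R$ with bounded Hessian for which, at $\alpha=\beta=1$, the printed rate is positive and Eq.~\eqref{eq:flow} has a nonconstant periodic trajectory.
\end{example}

These examples only justify the statement below. Its proof does not use them.

\section{Convergence results of CGO}

We prove the continuous-time theorem in full, compare it with the original, and then turn to discrete time.

\subsection{Convergence analysis in continuous time}\label{sec:cont}

\begin{theorem}[Theorem 1 of \cite{cgo}, with repaired constants]\label{thm:main}
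Let $f$ be twice differentiable and let $\lambda$ be given by Eq.~\eqref{eq:rate} with $\ell=\lo{yy}$. If $\alpha\lo{yy}\ge-1$, the printed choice $\ell=\hi{yy}$ is allowed as well. Then every trajectory satisfies
\begin{equation}\label{eq:lyap}
\ddt\|g_0\|^2\le-\lambda\|g_0\|^2 .
\end{equation}
If $\lambda>0$, the trajectory converges to a stationary point $z^*$, and
\[
\|g_0(z(t))\|^2\le e^{-\lambda t}\|g_0(z(0))\|^2,\qquad
\|z(t)-z^*\|\le\frac{2\beta}{\lambda}\,e^{-\lambda t/2}\|g_0(z(0))\| .
\]
\end{theorem}

\begin{proof}
For $\alpha=0$ we have $\ddt\|g_0\|^2=-2\beta g_0^\top Sg_0$, which gives Eq.~\eqref{eq:lyap}. We therefore take $\alpha>0$ in the first two steps.

\emph{Step 1: the residual.} Since $\alpha(S+A)=(I+\alpha A)-(I-\alpha S)$,
\begin{equation}\label{eq:split}
\alpha(S+A)g_\alpha=g_0-Tg_0,\qquad T:=(I-\alpha S)(I+\alpha A)^{-1}.
\end{equation}
By Eq.~\eqref{eq:gram}, $TT^\top=(I-\alpha S)(I+\alpha^2A^\top A)^{-1}(I-\alpha S)$, and all three factors are block diagonal. Taking norms in each block,
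\begin{equation}\label{eq:rho}
\|T\|\le\rho:=\sup_z\,\max\left(\frac{\|I-\alpha\nabla^2_{xx}f\|}{\sqrt{1+\alpha^2\lo{xy}}},\ \frac{\|I+\alpha\nabla^2_{yy}f\|}{\sqrt{1+\alpha^2\lo{yx}}}\right).
\end{equation}
The chain rule gives $\dot g_0=-\beta(S+A)g_\alpha$, and so
\begin{equation}\label{eq:decay}
\ddt\|g_0\|^2=-\frac{2\beta}{\alpha}\,g_0^\top(g_0-Tg_0)\le-\frac{2\beta}{\alpha}(1-\rho)\|g_0\|^2 .
\end{equation}

\emph{Step 2: this rate is at least $\lambda$.} Let $(H,a,r,\tau)$ be either
\[
(\nabla^2_{xx}f,\ \lo{xx},\ \hi{xx},\ \tau_x)\qquad\text{or}\qquad(-\nabla^2_{yy}f,\ -\hi{yy},\ -\ell,\ \tau_y).
\]
The corresponding fraction in Eq.~\eqref{eq:rho} is $d\,\|I-\alpha H\|$, where $d=\sqrt{1-\alpha^2\tau}\le1$. By the choice of $\ell$, we have $a\le r\le\hi1$ and the spectrum of $H$ lies in $[a,\max(r,1/\alpha)]$. Hence $\|I-\alpha H\|\le|1-\alpha r|+\alpha(r-a)$. Using $2s\le1+s^2$ with $s=d\,|1-\alpha r|$,
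\begin{align*}
2d\,\|I-\alpha H\|&\le1+(1-\alpha^2\tau)(1-\alpha r)^2+2\alpha(r-a)\\
&=2-\alpha\big[\,2a-\alpha r^2+\alpha(1-\alpha r)^2\tau\,\big].
\end{align*}
As $\alpha(1-\alpha r)^2\ge\alpha-2\alpha^2r\ge c$, the bracket is at least $2a-2\alpha r^2+c\tau\ge\lambda/\beta$. Thus $2\rho\le2-\alpha\lambda/\beta$, and Eq.~\eqref{eq:decay} implies Eq.~\eqref{eq:lyap}.

\emph{Step 3: the limit.} By Eq.~\eqref{eq:lyap}, $e^{\lambda t}\|g_0\|^2$ is nonincreasing. Hence $\|\dot z\|\le\beta\|g_0\|\le\beta e^{-\lambda t/2}\|g_0(z(0))\|$. For $\lambda>0$, integrating over $[t,\infty)$ gives the limit $z^*$ and the stated distance to it. Finally $g_0(z^*)=0$ by continuity.
\end{proof}

If $\nabla^2_{xy}f$ is continuous and $\lambda>0$, a trajectory exists from every initial point. Peano's theorem provides a local solution, and the bound on $\|\dot z\|$ prevents escape in finite time.

\paragraph{Comparison with the original statement}
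Suppose that $\alpha\lo{yy}<-1$. Then $\alpha\hi1>1$ and $c<0$, so the printed rate can be positive only if $\lo{xx}>0>\hi{yy}$. Apart from the duplicated $\beta$, Theorem~\ref{thm:main} therefore gives the printed statement \emph{unchanged for every game that is not strongly convex-concave}, as well as for every game with $\alpha\lo{yy}\ge-1$. On the remaining class the printed statement is false by Example~\ref{ex:cycle}.

One could instead repair the original by reading the squared eigenvalues in Eq.~\eqref{eq:rate} and in $c$ as suprema of squared operator norms, which is how its proof uses them. This can only lower $\lambda$, so that version follows from Theorem~\ref{thm:main} too. The original proof also passes through a pointwise matrix inequality. We do not need it, but Appendix~\ref{app:pointwise} recovers it in a few lines.

\paragraph{How much interaction is needed}
Steps 1 and 3 give convergence whenever $\rho<1$. Suppose that $\|\nabla^2_{xx}f\|,\|\nabla^2_{yy}f\|\le M$ everywhere and that $\sigma:=\min(\lo{xy},\lo{yx})>M^2$. Then
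\[
\rho\le\frac{1+\alpha M}{\sqrt{1+\alpha^2\sigma}}<1\qquad\text{for every }\alpha>\frac{2M}{\sigma-M^2}.
\]
It is observed in \cite{cgo} that interaction of the order of $M^2$ compensates for curvature of the wrong sign. The threshold $\sigma>M^2$ is the best possible: the game $f=\frac M2(x+y)^2+x$ has $\sigma=M^2$ and no stationary point.

\subsection{Convergence analysis in discrete time}

The residual bound also controls the iteration $z_{k+1}=z_k-\eta g_\alpha(z_k)$, which is CGD when $\eta=\alpha$.

\begin{theorem}\label{thm:disc}
Let $\nabla^2f$ be $L$-Lipschitz, let $0<\eta\le\alpha$, and let $\rho$ be as in Eq.~\eqref{eq:rho}. If
\[
q:=1-\frac\eta\alpha(1-\rho)+\frac{L\eta^2}{2}\|g_0(z_0)\|<1,
\]
then $\|g_0(z_k)\|\le q^k\|g_0(z_0)\|$ for all $k$. The iterates converge to a stationary point $z^*$, with $\|z_k-z^*\|\le\eta q^k\|g_0(z_0)\|/(1-q)$.
\end{theorem}

The proof is in Appendix~\ref{app:disc}. By Step~2, $\frac\eta\alpha(1-\rho)\ge\frac{\eta\lambda}{2\beta}$. So if $\lambda>0$, the hypothesis on $q$ holds for all $z_0$ near a stationary point. This is a counterpart of Theorem~2 of \cite{cgo} with different constants. We make no claim about that theorem for $\eta>\alpha$.

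\section{Conclusion}

CGO is an inexact Newton method, and its relative residual is bounded by the larger of two fractions, one for each player. This fact yields the continuous-time theorem of \cite{cgo} with its constants repaired, a sharp interaction threshold, and a discrete-time rate. Example~\ref{ex:cycle} shows that CGO can cycle even on a strongly convex-concave game when the curvature is large compared with $1/\alpha$. We leave open how large the curvature must be for this to happen.

\begin{thebibliography}{99}

\bibitem{hss} Z.-Z. Bai, G. H. Golub and M. K. Ng. Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems. \emph{SIAM J. Matrix Anal. Appl.}, 24(3):603--626, 2003.

\bibitem{balduzzi} D. Balduzzi, S. Racani\`ere, J. Martens, J. Foerster, K. Tuyls and T. Graepel. The mechanics of $n$-player differentiable games. In \emph{ICML}, pages 354--363, 2018.

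\bibitem{chenwei} L. Chen and J. Wei. Accelerated gradient and skew-symmetric splitting methods for a class of monotone operator equations. arXiv:2303.09009, 2023.

\bibitem{des} R. S. Dembo, S. C. Eisenstat and T. Steihaug. Inexact Newton methods. \emph{SIAM J. Numer. Anal.}, 19(2):400--408, 1982.

\bibitem{grimmer} B. Grimmer, H. Lu, P. Worah and V. Mirrokni. The landscape of the proximal point method for nonconvex-nonconcave minimax optimization. arXiv:2006.08667, 2020.

\bibitem{lu} H. Lu. An $O(s^r)$-resolution ODE framework for understanding discrete-time algorithms and applications to the linear convergence of minimax problems. arXiv:2001.08826, 2020.

\bibitem{pcgd} J. Ma, A. Letcher, F. Sch\"afer, Y. Shi and A. Anandkumar. Polymatrix competitive gradient descent. arXiv:2111.08565, 2021.

\bibitem{cgd} F. Sch\"afer and A. Anandkumar. Competitive gradient descent. In \emph{NeurIPS}, 2019. arXiv:1905.12103.

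\bibitem{cgo} A. Vyas and K. Azizzadenesheli. Competitive gradient optimization. arXiv:2205.14232, May 2022.

\bibitem{cgoicml} A. Vyas, B. Bullins and K. Azizzadenesheli. Competitive gradient optimization. In \emph{ICML}, PMLR 202:35243--35276, 2023.

\end{thebibliography}

\appendix
\part*{Appendices}

\section{Proof of Example~\ref{ex:cycle}}\label{app:cycle}

We start in $\R^2\times\R^2$ and identify $\R^2$ with $\mathbb C$, keeping $x^\top y$ for the real inner product. Let $\Gamma$ be the closed curve
\[
y(t)=e^{it/3},\qquad x(t)=(i-2)\,y(t).
\]
Fix a smooth compactly supported function $\psi(x,y)$ that equals $-8(x^\top y+2)$ near $\Gamma$, and put $h=\frac12(\|y\|^2-1)$. Both $\psi$ and $h$ vanish on $\Gamma$. For $0<\varepsilon<1$ define $u=h-\varepsilon\psi$, $\varphi(u)=\varepsilon\sqrt{\varepsilon^4+u^2}$, and
\[
f=\tfrac16\|x\|^2+x^\top y-\tfrac16\|y\|^2-\varphi(u)+\tfrac\varepsilon2\psi^2 .
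\]

\paragraph{The curve is a trajectory}
For fixed $\varepsilon$, the function $\varphi(u)$ equals $\varepsilon^3+u^2/(2\varepsilon)$ plus a smooth multiple of $u^4$. The last two terms of $f$ therefore agree with $-\varepsilon^3-h^2/(2\varepsilon)+h\psi$ to second order along $\Gamma$. On $\Gamma$ we obtain
\[
\nabla_xf=\tfrac13x+y=\tfrac{1+i}3\,y,\qquad
\nabla_yf=x-\tfrac13y=\big(i-\tfrac73\big)y,\qquad
\nabla^2_{xy}f=I-8yy^\top .
\]
Also $\dot y=\frac i3y$ and $\dot x=-\frac{1+2i}3y$, so $y^\top\dot y=0$ and $y^\top\dot x=-\frac13$. It follows that
\begin{align*}
\dot x+\nabla^2_{xy}f\,\dot y&=\dot x+\dot y=-\tfrac{1+i}3\,y=-\nabla_xf,\\
\dot y-\nabla^2_{yx}f\,\dot x&=\dot y-\dot x-\tfrac83y=\big(i-\tfrac73\big)y=\nabla_yf .
\end{align*}
This says $(I+A)\dot z=-g_0$, which is Eq.~\eqref{eq:flow} with $\alpha=\beta=1$.

\paragraph{The printed rate is positive}
We have $|\varphi'|\le\varepsilon$, $0\le\varphi''\le1/\varepsilon$ and $\nabla_xu=-\varepsilon\nabla_x\psi$. Moreover $\nabla^2u$ is bounded uniformly in $z$ and $\varepsilon$. Hence, uniformly in $z$,
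\[
\nabla^2_{xx}f=\tfrac13I+O(\varepsilon),\qquad
\nabla^2_{yy}f=-\tfrac13I-\varphi''(u)\,\nabla_yu\,\nabla_yu^\top+O(\varepsilon).
\]
For fixed $\varepsilon$ the whole Hessian is bounded, because $\varphi''(u)\|\nabla u\|^2=O(\|y\|^{-4})$ as $\|y\|\to\infty$.

Now give each player a third coordinate and add $\frac16(x_3^2-y_3^2)$ to $f$. The curve $\Gamma$, with $x_3=y_3=0$, is still a trajectory. The mixed Hessian gains a zero row and a zero column, so $\tau_x=\tau_y=0$. Each of $\lo{xx}$, $\hi{xx}$ and $-\hi{yy}$ equals $\frac13+O(\varepsilon)$. The printed rate is therefore $\frac23-\frac29+O(\varepsilon)$, which is positive for small $\varepsilon$. \qed

\section{Continuous time CGO: the pointwise inequality}\label{app:pointwise}

Let $D=(I+\alpha^2A^\top A)^{-1}A^\top A$. The appendix of \cite{cgo} derives the intermediate inequality
\begin{equation}\label{eq:pointwise}
\ddt\|g_0\|^2\le-\beta\,g_0^\top\big(2S-2\alpha S^2+cD\big)g_0 ,
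\end{equation}
with the two blocks of $S^2$ replaced by scalars that are meant to bound them. To prove Eq.~\eqref{eq:pointwise}, put $w=Ag_\alpha$. Then $g_0=g_\alpha+\alpha w$, $w\perp g_\alpha$ and $\|w\|^2=g_0^\top Dg_0$. Consequently
\begin{align*}
2g_0^\top(S+A)g_\alpha&=2g_0^\top Sg_0-2\alpha(Sg_0)^\top w+2\alpha\|w\|^2\\
&=g_0^\top\big(2S-2\alpha S^2+\tfrac32\alpha D\big)g_0+2\alpha\big\|Sg_0-\tfrac12w\big\|^2 .
\end{align*}
Since $-\hi1\le\lo{yy}\le\hi2$, setting $s=\alpha\hi2$ gives $c\le\alpha(1+2s-2s^2)\le\frac32\alpha$. As $D$ is positive semidefinite, Eq.~\eqref{eq:pointwise} follows. \qed

\section{Discrete time CGO}\label{app:disc}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
The Jacobian $S+A=\diag(I,-I)\nabla^2f$ is $L$-Lipschitz, and $\|z_{k+1}-z_k\|\le\eta\|g_0(z_k)\|$. Taylor's formula and Eq.~\eqref{eq:split} give
\[
g_0(z_{k+1})=\Big(1-\frac\eta\alpha\Big)g_0(z_k)+\frac\eta\alpha\,T(z_k)\,g_0(z_k)+R_k,\qquad
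\|R_k\|\le\frac{L\eta^2}2\|g_0(z_k)\|^2 .
\]
By Eq.~\eqref{eq:rho}, $\|g_0(z_{k+1})\|\le q\|g_0(z_k)\|$ whenever $\|g_0(z_k)\|\le\|g_0(z_0)\|$. Induction gives $\|g_0(z_k)\|\le q^k\|g_0(z_0)\|$. Summing the step lengths gives the limit $z^*$ and the distance bound, and $g_0(z^*)=0$ by continuity.
\end{proof}

\end{document}
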